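# How Much Observation Bias Does Matrix Completion Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Jedra, Mann, Park and Shah, the same latent vectors decide which entries of a matrix are seen and what those entries are. We give this bias a strength $\lambda\in[0,1]$ and ask how large $\lambda$ must be before it helps. For Hölder-smooth outcomes, the minimax mean squared error does not depend on $\lambda$, up to logarithms. The benefit of bias is computational. We give a polynomial-time estimator and a low-degree lower bound that match, up to logarithms, for every bias strength, every sampling rate and every smoothness $\alpha\ge1$. The lower bound allows unlimited computation on the observation pattern. With about $m$ ratings per user and sufficiently smooth outcomes, the statistical–computational gap closes at $\lambda=m^{-(\alpha-1)/(2\alpha)}$, so a vanishing bias suffices.

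## 1 Introduction

Matrix completion asks for an estimate of an $n\times n$ matrix $X$ from noisy copies $y_{ij}$ of some of its entries. A binary mask $A=(a_{ij})$ records which entries were seen. We call the rows users, the columns items and the $y_{ij}$ ratings.

**Uninformative masks.** When entries are missing completely at random (MCAR), the mask says nothing about $X$. If $X$ is a smooth function of latent vectors, the known efficient estimators generally fall short of the minimax rate by a polynomial factor.

**Informative masks.** Jedra, Mann, Park and Shah [1] let the latent vectors drive the mask too. Their Mask Nearest Neighbor algorithm locates users and items from the mask and then averages nearby ratings. They fix the bias at full strength, and they benchmark their rate against supervised learning.

**The question we study.** To find out what the bias is worth, one has to vary it:

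> *How strong must observation bias be before it helps, and what does it provide that an unbiased sample of the same size does not?*

### 1.1 Prior work

**Using the mask.** Propensity weighting [2] and synthetic nearest neighbors [3] compensate for bias. The method of [1] exploits it, as does the recent joint low-rank model of Chen, Niu, Xu and Zhu [4]. Observed covariates are studied in [5], and Yu and Xi [6] show that weak side information reduces the number of samples needed for efficient tensor completion. We know of no earlier computational lower bound that accounts for the information in a biased mask.

**Smooth matrices without side information.** Minimax rates come from graphon estimation [7, 8]. With latent dimension $D$ and about $m$ observations per row, singular value thresholding has error $m^{-2\alpha/(2\alpha+D)}$ [9]. Neighborhood smoothing has error about $n^{-1/2}$ for dense Lipschitz graphons [10].

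Building on Schramm and Wein [11], Luo and Gao [12] gave low-degree evidence of a computational gap; see also [13]. Even, Giraud and Verzelen [14] identified a spectral regime and a pairwise-comparison regime for clustering. The last two terms of our rate are their analogues inside a neighborhood determined by the mask.

### 1.2 Contributions

Entry $(i,j)$ is seen with probability $\frac\rho2(1+\lambda u_i^\top v_j)$, where $u_i,v_j\in\mathcal S^{d-1}$. Thus $\lambda=0$ is MCAR and $\lambda=1$ is the mask of [1]. Put $m=n\rho$, $D=d-1$ and $\delta=(1+\lambda^2m)^{-1/2}$. The number $\delta$ is the resolution at which the mask locates a user. Define

$$
R_\star=\frac1m+(nm)^{-\frac{\alpha}{\alpha+D}},\qquad
\Delta=\min\left\{\delta^{2\alpha},\ \Big(\frac{\delta^{D/2}}m\Big)^{\frac{2\alpha}{2\alpha+D}},\ \frac{\sqrt n}m\right\}.
$$

Up to logarithmic factors, we prove the following.

- **(a)** *An efficient estimator.* Error $R_\star+\Delta$ is attainable in polynomial time (Theorem 1). Substituting estimated positions into the outcome function would cost $\delta^2$, whereas $\Delta\le\delta^{2\alpha}$.
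- **(b)** *No statistical gain.* The minimax error is $R_\star$ for every $\lambda$ (Theorem 2).
- **(c)** *A matching computational bound.* Low-degree polynomials of the ratings cannot beat $R_\star+\Delta$, even when their coefficients are arbitrary functions of the mask (Theorem 3).
- **(d)** *The critical bias.* When $R_\star\asymp1/m$, the gap closes at $\lambda=m^{-(\alpha-1)/(2\alpha)}$ (Corollary 1).

### 1.3 Notation

Constants depend only on $d$ and $\alpha$, and $n$ is large. Write $\ell=\log n$. The symbol $\lesssim$ hides a constant, and $\lessapprox$ also hides a power of $\ell$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

The uniform probability measure on $\mathcal S=\mathcal S^{d-1}$ is $\sigma$. A cap is a Euclidean ball in $\mathcal S$. The *chart at $z$* is the orthogonal projection onto $z^\perp$ of the hemisphere around $z$. The space of polynomials of degree less than $\alpha$ is $\mathcal P$, and $k_0$ is its dimension in $D$ variables.

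## 2 Model Description

### 2.1 The model

**Latent factors.** Fix $d\ge3$ and $\alpha\ge1$. The vectors $u_1,\dots,u_n,v_1,\dots,v_n$ are independent and uniform on $\mathcal S$.

**Outcomes.** We have $x_{ij}=f(u_i,v_j)$ with $f\in\mathcal F_\alpha$. This means that $f$ extends to $\mathbb R^{2d}$ with all derivatives of order less than $\alpha$ bounded by $1$, the highest ones being $(\alpha-\lceil\alpha\rceil+1)$-Hölder with constant $1$. The case $\alpha=1$ is the Lipschitz class.

**Observations.** Let $\rho\in[1/n,1]$ and $q=\rho/2$. Given the latent vectors, all $a_{ij}$ and $y_{ij}$ are independent, with

$$
a_{ij}\sim\mathrm{Ber}(p_{ij}),\qquad p_{ij}=q(1+\lambda u_i^\top v_j),\qquad |y_{ij}|\le1,\qquad \mathbb Ey_{ij}=x_{ij}.
$$

We see $A$ and the ratings with $a_{ij}=1$. The parameters $d,\alpha,\rho,\lambda$ are known.

**Objective.** The risk of $\hat X$ is the supremum of $n^{-2}\mathbb E\|\hat X-X\|_F^2$ over $f$ and the rating laws. Our lower bounds use only $\pm1$ ratings.

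### 2.2 Why we drop the rank assumption

The model of [1] is obtained by truncating a general Lipschitz function to rank $d$. At rank $d$, a truncated SVD already has risk $\lessapprox1/m$ under MCAR. The lower bound $1/m$ in Theorem 2 uses a rank-one function and holds for every $\lambda$. Bias therefore cannot improve the worst-case mean squared rate at bounded rank beyond logarithms, so we keep the untruncated function.

## 3 Mask-Guided Projection (MGP)

Split users and items into thirds, taken equal for simplicity. We estimate each of the nine blocks $I\times J$ separately. Let $I'$ be another third of the users, and let $J',J''$ be the other thirds of the items.

Set $W_{ij}=a_{ij}y_{ij}/q$. Then $W=G+E$, where $G_{ij}=g(u_i,v_j)$ and $g(u,v)=(1+\lambda u^\top v)f(u,v)$. Given the latent vectors, the entries of $E$ are independent and centered, with absolute value and variance at most $2/q$. Our bandwidth is

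$$
h=\max\{h_\star,\Delta^{1/(2\alpha)}\},\qquad h_\star=(nm)^{-1/(2\alpha+2D)}.
$$

### 3.1 Position Estimation, Clustering

Let $\tilde A=A-q\mathbf 1\mathbf 1^\top$. Take the top $d$ right singular vectors of $\tilde A_{I',J'}$, scale them by $\sqrt{|J'|/d}$, and project each row onto the unit ball. Call the result $\hat V$. For $i\in I$, let $\hat u_i$ be the unit vector in the direction $\tilde A_{i,J'}\hat V$. Symmetrically, $\tilde A_{I',J'}$ and $\tilde A_{I',j}$ give $\hat v_j$ for $j\notin J'$.

As in [1], a *$t$-clustering* greedily selects a maximal $t$-separated set of estimated positions as centers. It then assigns each point to its nearest center.

### 3.2 Subspace Estimation

We use $W_{I,J''}$ to construct an orthogonal projection $\hat\Pi$ on $\mathbb R^I$.

*Case $\delta\le h$: the mask resolves the bandwidth.* Form $t$-clusterings of $I$ and $J''$ with $t=\ell h$. Let $\Pi_0$ be the projection that averages over item clusters. For each user cluster $B$, project onto the top $k_0$ left singular vectors of $W_{B,J''}\Pi_0$. Let $\hat\Pi$ be the direct sum of these projections.

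*Case $h<\delta$: the mask only narrows the search.* If $\delta\le\ell^{-2}$, set $r=\ell\delta$. For each center $a$ of an $r$-clustering of $I$, let $N_a=\{i\in I:|\hat u_i-\hat u_a|\le4r\}$. If $\delta>\ell^{-2}$, set $r=2$ and use the single neighborhood $I$.

Consider matrices $M=\Lambda-P$, where $\Lambda$ is diagonal and $P=\sum_aP_a$, with $P_a$ symmetric and supported on $N_a\times N_a$. Minimize $\langle M,W_{I,J''}W_{I,J''}^\top\rangle$ subject to

$$
\begin{gathered}
M_{ii}=1,\qquad 0\preceq M\preceq2\,\mathrm{Id},\qquad \tfrac12\mathrm{Id}\preceq\Lambda\preceq2\,\mathrm{Id},\\
\|P_a\|_*\le C_1(r/h)^D,\qquad \sum_{i,i'}|P_{ii'}|\le C_1n.
\end{gathered}\tag{1}
$$

Here $C_1$ is a large constant. Let $\hat\Pi$ project onto the eigenvectors of the minimizer with eigenvalue below $1/4$. If the program is infeasible, set $\hat\Pi=0$.

This semidefinite program is related to the Fantope relaxation of sparse PCA [15]. Fixing the diagonal removes the effect of the unknown noise variances.

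### 3.3 Outcome Prediction

*Bias $\lambda\le1/2$.* If $h>\ell^{-2}$, output zero. Otherwise, exchange users and items to obtain a second projection $\hat\Pi'$ on $\mathbb R^J$, and set

$$\hat G_{I,J}=\hat\Pi W_{I,J}\hat\Pi'.$$

Neither projection uses the block $I\times J$. Repeating the procedure with every rating replaced by $1$ gives an estimate $\hat\pi_{ij}$ of $\pi_{ij}=1+\lambda u_i^\top v_j$. Output $\hat x_{ij}=\hat G_{ij}/\max(\hat\pi_{ij},1/2)$.

*Bias $\lambda>1/2$.* Propensities may now vanish, so we avoid dividing by them. Let $t=\ell\max(h_\star,\delta)$, and output zero if $t>1/\ell$. For a target $(i,j)$, take the observed entries of $I\times J$ whose estimated positions are within $2t$ of $\hat u_i$ and $\hat v_j$. Let $z_e\in\mathbb R^{2D}$ be their coordinates in the charts at these two points. Choose weights minimizing $\|w\|_2$ subject to

$$\|w\|_1\le2,\qquad \sum_ew_ep(z_e)=p(0)\quad\text{for all }p\in\mathcal P.$$

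Output $\sum_ew_ey_e$, or zero if no such weights exist.

## 4 Prediction Guarantee of MGP

The four propositions below are proved in Appendices A–D.

### 4.1 Positions and subspaces

**Proposition 1.** *Let $\delta\le\ell^{-2}$. With probability $1-O(n^{-5})$, there are orthogonal matrices $O,O'$ such that $|\hat u_i-Ou_i|+|\hat v_j-O'v_j|\lesssim\sqrt\ell\,\delta$ for all $i\in I$ and $j\notin J'$.*

Write $\mathrm{err}(\hat\Pi)=n^{-2}\mathbb E\|(\mathrm{Id}-\hat\Pi)G_{I,J}\|_F^2$.

**Proposition 2.** *If $\delta\le h\le\ell^{-2}$, then $\operatorname{rank}\hat\Pi\lesssim h^{-D}$ and $\mathrm{err}(\hat\Pi)\lessapprox h^{2\alpha}+1/m$.*

No term $\delta^2$ appears here. Each column of $G$ is, up to $O(t^\alpha)$, a bounded combination of cluster averages. A subspace that captures the averages therefore captures the column, although we never learn the combination.

**Proposition 3.** *If $h<\delta$ and $h\le\ell^{-2}$, then $\operatorname{rank}\hat\Pi\lesssim h^{-D}$ and*

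$$\mathrm{err}(\hat\Pi)\lessapprox h^{2\alpha}+\min\Big\{\frac{\delta^{D/2}}{mh^D},\frac{\sqrt n}m\Big\}.$$

### 4.2 Strong bias

**Proposition 4.** *If $\lambda>1/2$, MGP has risk $\lessapprox R_\star$.*

### 4.3 Main guarantee

**Theorem 1.** *For all $\lambda\in[0,1]$ and $1\le m\le n$, MGP runs in polynomial time and has risk $\lessapprox R_\star+\Delta$.*

**Proof.** The algorithm consists of greedy clusterings, SVDs and convex programs of polynomial size. By Proposition 4 we may take $\lambda\le1/2$. Since $h^{2\alpha}\le R_\star+\Delta$, the claim is trivial if $h>\ell^{-2}$. Otherwise, on the block $I\times J$,

$$
\|\hat G-G\|_F\le\|(\mathrm{Id}-\hat\Pi)G\|_F+\|G(\mathrm{Id}-\hat\Pi')\|_F+\|\hat\Pi E\hat\Pi'\|_F.
$$

Given the latent vectors, both projections are independent of $E_{I,J}$. The last term therefore has mean square $\lesssim h^{-2D}/q\lesssim n^2h^{2\alpha}$, because $h\ge h_\star$.

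If $h<\delta$, then $\Delta$ equals its second or third term. The minimum in Proposition 3 is then at most $h^{2\alpha}$. In both cases of Section 3.2 we obtain

$$n^{-2}\mathbb E\|\hat G-G\|_F^2\lessapprox h^{2\alpha}+1/m.$$

The same bound holds for $\hat\pi$. Finally, $\pi_{ij}\ge1/2$ gives $|\hat x_{ij}-x_{ij}|\le2|\hat G_{ij}-G_{ij}|+2|\hat\pi_{ij}-\pi_{ij}|$. ∎

## 5 Comparison with Lower Bounds

**Unlimited computation.** The following benchmark uses standard arguments (Appendix E).

**Theorem 2.** *For every $\lambda\in[0,1]$, the minimax risk is $\gtrsim R_\star$ and $\lessapprox R_\star$.*

At $\alpha=1$, the second term of $R_\star$ is $(nm)^{-1/d}$, the square of the entry-wise rate in [1]. In mean squared error, that rate thus needs neither bias nor low rank.

**Limited computation.** We say that an estimator has *degree $L$* if each $\hat x_{ij}$ is a polynomial of degree at most $L$ in the observed ratings, with coefficients that are arbitrary functions of $A$. For example, the block averages of [1] have degree one. Power iteration on submatrices selected from the mask has degree proportional to the number of steps.

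**Theorem 3.** *For all $\lambda\in[0,1]$, $1\le m\le n$ and $L\ge1$, every estimator of degree $L$ has risk at least $(L\log n)^{-C}\Delta$.*

The main obstacle is that conditioning on the mask couples all $2n$ latent vectors. We remove the coupling by revealing extra information that leaves the resolution essentially unchanged. List the latent vectors as $w_x$, where $x$ ranges over users and items. Let $O_\varphi$ denote rotation by $\varphi$ in a two-dimensional plane.

**Proposition 5.** *Let $\lambda\le\lambda_0=1/(100d)$, $T\ge\log n$ and $\kappa=T\delta^{-2}$. There is a random element $Z$, generated from the mask, the latent vectors and independent noise, such that the $w_x$ are independent given $(A,Z)$. With probability at least $1-e^{-T}$, all their conditional densities $\mu_x$ with respect to $\sigma$ satisfy:*

1. *$|\partial_\varphi^k\mu_x(O_\varphi w)|\le Ck!\,\kappa^{(k+D)/2}$ for every $k\ge0$, every plane and every $w\in\mathcal S$.*
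2. *The mass of $\mu_x$ outside the cap of radius $C\delta$ around the true $w_x$ is at most $e^{-T}$.*

The first property lets us hide the signal in oscillations just below the resolution $\delta$. Proposition 5 and Theorem 3 are proved in Appendices F and G.

**Corollary 1.** *Fix $\epsilon>0$, let $n^\epsilon\le m\le\min(n,n^{\alpha/D})$, and put $\lambda_c=m^{-(\alpha-1)/(2\alpha)}$. If $\lambda\ge\lambda_c$, MGP is minimax optimal up to logarithms. If $\lambda\le n^{-\epsilon}\lambda_c$, every estimator of degree $n^{o(1)}$ misses the minimax rate by a power of $n$.*

**Proof.** Here $R_\star\asymp1/m$, and

$$m\Delta=\min\{m\delta^{2\alpha},\ (m\delta^\alpha)^{D/(2\alpha+D)},\ \sqrt n\}.$$

In the first case $m\delta^{2\alpha}\le1$. In the second case $m\delta^{2\alpha}$ is at least a positive power of $n$, and hence so is each term. ∎

For example, take $d=3$ and $\alpha=2$. The minimax rate is $1/m$ at every sampling rate, and the rate in Theorems 1–3 has four phases:

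| Bias strength | $R_\star+\Delta$ |
|---|---|
| $\lambda\le m^{-1/2}$ | $m^{-2/3}$ |
| $m^{-1/2}\le\lambda\le m^{-3/10}$ | $\lambda^{-2/3}m^{-1}$ |
| $m^{-3/10}\le\lambda\le m^{-1/4}$ | $\lambda^{-4}m^{-2}$ |
| $\lambda\ge m^{-1/4}$ | $m^{-1}$ |

## 6 Conclusion

Observation bias leaves the minimax rate unchanged, and enough of it makes that rate efficiently attainable. The amount needed decreases with smoothness.

Theorem 3 is unconditional for the stated class of estimators. As with other low-degree bounds, it is evidence rather than proof of hardness for all polynomial-time algorithms, and we have not shown that MGP itself has low degree. Entry-wise loss, adaptation to unknown parameters and the exact logarithmic factors are not addressed here.

## References

[1] Y. Jedra, S. Mann, C. Park, D. Shah. Exploiting observation bias to improve matrix completion. arXiv:2306.04775.

[2] W. Ma, G. H. Chen. Missing not at random in matrix completion. arXiv:1910.12774.

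[3] A. Agarwal, M. Dahleh, D. Shah, D. Shen. Causal matrix completion. arXiv:2109.15154.

[4] X. Chen, X. Niu, G. Xu, J. Zhu. Noisy matrix completion under informative missingness. arXiv:2610.04859.

[5] A. Agarwal, J. Choi, M. Yuan. Flexible matrix estimation with side information. arXiv:2603.24833.

[6] C. L. Yu, X. Xi. Tensor completion with nearly linear samples given weak side information. *POMACS*, 2022.

[7] C. Gao, Y. Lu, H. Zhou. Rate-optimal graphon estimation. *Ann. Statist.*, 2015.

[8] O. Klopp, A. Tsybakov, N. Verzelen. Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.*, 2017.

[9] J. Xu. Rates of convergence of spectral methods for graphon estimation. *ICML*, 2018.

[10] Y. Zhang, E. Levina, J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 2017.

[11] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

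[12] Y. Luo, C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. arXiv:2308.15728.

[13] B. Chin, E. Mossel, Y. Sohn, A. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047.

[14] B. Even, C. Giraud, N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.

[15] V. Vu, J. Cho, J. Lei, K. Rohe. Fantope projection and selection. *NeurIPS*, 2013.

[16] J. Saunderson, V. Chandrasekaran, P. Parrilo, A. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.*, 2012.

[17] R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.

[18] K. Jetter, J. Stöckler, J. Ward. Error estimates for scattered data interpolation on spheres. *Math. Comp.*, 1999.

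[19] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.

## A Proof of Proposition 1

Put $n'=n/3$ and $\varepsilon=\sqrt{\ell/(\lambda^2m)}\asymp\sqrt\ell\,\delta$. Then $\sqrt{\ell/n}\le\varepsilon=o(1)$ and $m\ge\ell^3$. Let $U,V$ have the latent vectors of $I',J'$ as rows. By the matrix Bernstein inequality, with probability $1-O(n^{-5})$,

$$
\Big\|\frac d{n'}U^\top U-\mathrm{Id}\Big\|+\Big\|\frac d{n'}V^\top V-\mathrm{Id}\Big\|\lesssim\varepsilon,\qquad
\|\tilde A_{I',J'}-q\lambda UV^\top\|\lesssim\sqrt{m\ell}.
$$

The $d$-th singular value of $q\lambda UV^\top$ is $\gtrsim\lambda m$. Wedin's theorem gives an orthogonal $O$ with $\|\hat V-VO^\top\|_F\lesssim\varepsilon\sqrt n$. Projecting the rows onto the unit ball cannot increase this error.

For $i\in I$, condition on $\hat V$ and the latent vectors. The vector $\frac d{n'q\lambda}\hat V^\top\tilde A_{i,J'}^\top$ has mean $\frac d{n'}\hat V^\top Vu_i$, which is within $C\varepsilon$ of $Ou_i$. By Bernstein's inequality, it deviates from its mean by at most $C\sqrt{m\ell}/(\lambda m)=C\varepsilon$ with probability $1-n^{-6}$. Normalizing at most doubles the error. A union bound finishes the proof for users, and items are symmetric. ∎

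**Conventions for Appendices B–D.** We have $nh_\star^D\ge n^{\alpha/(\alpha+D)}$. By Chernoff bounds and a net, with probability $1-O(n^{-5})$, every cap of radius $s\in[h_\star/\ell,2]$ contains $\asymp ns^D$ latent vectors from each third. We work on this event and, where it applies, on that of Proposition 1. The normalized losses are bounded, so failure contributes only $O(n^{-5})$.

In Appendices B and C we condition on the latent vectors and on the estimated positions of $I$ and $J''$. This leaves the entries of $E_{I,J''}$ independent and centered.

By Taylor's theorem, on caps of radius $t=o(1)$ the functions $f$ and $g$ are within $O(t^\alpha)$ of elements of $\mathcal P$ in chart coordinates. This holds in either argument separately and in both together.

## B Proof of Proposition 2

**Lemma 1 (Transfer).** *Let $h_\star\le t\le1/\ell$. Partition $J''$ into sets of true diameter $\lesssim t$ and size $\gtrsim nt^D$, with averaging projection $\Pi_0$. Every orthogonal projection $Q$ satisfies*

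$$\|QG_{I,J}\|_F^2\lesssim\|QG_{I,J''}\Pi_0\|_F^2+n^2t^{2\alpha}.$$

**Proof.** Let $\bar G_K\in\mathbb R^I$ be the average column over the part $K$. Fix $j\in J$, and take a ball of radius $Ct$ in the chart at $v_j$. The items of $J''$ are $t$-dense and the parts have diameter $O(t)$. For large $C$, the uniform measures on the parts inside this ball therefore satisfy the hypothesis of Lemma 2(ii). Taylor's theorem gives, entry by entry,

$$G_{I,j}=\sum_Kc_{jK}\bar G_K+O(t^\alpha),\qquad\sum_K|c_{jK}|\le2.$$

Hence $|QG_{I,j}|^2\lesssim\sum_K|c_{jK}|\,|Q\bar G_K|^2+nt^{2\alpha}$. A part $K$ is used by $O(nt^D)=O(|K|)$ items $j$. Sum over $j$ and use $\sum_K|K|\,|Q\bar G_K|^2=\|QG_{I,J''}\Pi_0\|_F^2$. ∎

There are $O(t^{-D})$ clusters, which gives the rank bound. Position errors are $o(t)$. Each cluster thus has true diameter at most $3t$ and contains all members of its third within true distance $t/4$ of its center. Its size is $\asymp nt^D$.

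Fix a user cluster $B$, with projection $\hat\Pi_B$. Put $Y=G_{B,J''}\Pi_0$ and $N=E_{B,J''}\Pi_0$. Taylor expansion in $u$ gives a matrix $Y_0$ of rank at most $k_0$ with $\|Y-Y_0\|_F^2\lesssim n|B|t^{2\alpha}$. By optimality of the truncated SVD,

$$\|(\mathrm{Id}-\hat\Pi_B)Y_0\|_F\le2\sqrt{k_0}\,\|Y+N-Y_0\|.$$

Therefore $\|(\mathrm{Id}-\hat\Pi_B)Y\|_F^2\lesssim n|B|t^{2\alpha}+\|N\|^2$.

The norm of $N$ equals that of the matrix with entries $|K|^{-1/2}\sum_{j\in K}E_{ij}$, indexed by $i\in B$ and item clusters $K$. Apply Lemma 3 with one summand per $E_{ij}$:

$$\mathbb E\|N\|^2\lessapprox\frac{|B|+t^{-D}}q+\frac1{q^2nt^D}\lesssim\frac{|B|+t^{-D}}q.$$

Summing over $B$ and applying Lemma 1 gives

$$\mathrm{err}(\hat\Pi)\lessapprox t^{2\alpha}+\frac1m+\frac{t^{-2D}}{nm}\lessapprox h^{2\alpha}+\frac1m.\qquad∎$$

## C Proof of Proposition 3

Here $G,E,W$ denote their $I\times J''$ blocks, and $G_i,E_i$ denote rows. Put $k=(r/h)^D\ge1$.

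*Step 1. (Rounding.)* There are $O(r^{-D})$ neighborhoods. Every feasible point of (1) therefore has $\|P\|_*\lesssim h^{-D}$. It also has $\|P\|\le2$, so $\|P\|_F^2\lesssim h^{-D}$.

On the range of $\hat\Pi$, the quadratic form of the optimal $P$ is at least $\frac14|x|^2$. Hence $\operatorname{rank}\hat\Pi\le4\|P\|_*\lesssim h^{-D}$. Set $F(M)=\langle M,GG^\top\rangle$. The minimizer satisfies $\hat M\succeq\frac14(\mathrm{Id}-\hat\Pi)$, so

$$\|(\mathrm{Id}-\hat\Pi)G\|_F^2\le4F(\hat M).\tag{2}$$

*Step 2. (A good feasible point.)* Partition the users by the Voronoi cells of a maximal $h$-separated subset of $\mathcal S$, using their true positions. For a cell $B$, let $\Pi_B$ project onto the vectors of values of elements of $\mathcal P$, in the chart at its center. Taylor expansion gives $G=G^0+G^1$, where $\Pi_BG^0_B=G^0_B$ and $|G^1_{ij}|\lesssim h^\alpha$.

Each cell lies between concentric caps of radii $h/2$ and $h$. By equivalence of norms on $\mathcal P$ and Lemma 2(i), any $|p|$ is comparable to its maximum over the cell at $\gtrsim nh^D$ users of $B$. Consequently

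$$(\Pi_B)_{ii}=\max_{p\in\mathcal P}\frac{p(u_i)^2}{\sum_{i'\in B}p(u_{i'})^2}\le\frac19.$$

We now use a construction from [16]. Let $Q=\mathrm{Id}-\Pi_B$. The entry-wise square $Q\circ Q$ differs from the identity by at most $1/3$ in maximum absolute row sum. So $(Q\circ Q)\xi=\mathbf 1$ has a solution with entries in $[1/2,3/2]$.

Set $\Lambda_B=\operatorname{diag}\xi$ and $M_B=Q\Lambda_BQ$. Then $M_B$ has unit diagonal. The difference $\Lambda_B-M_B$ has rank at most $2k_0$ and norm at most $3/2$, so its absolute entries sum to $O(|B|)$.

Each cell lies in some $N_a$, and each $N_a$ contains $O(k)$ cells. Hence $M^\star=\bigoplus_BM_B$ is feasible. Since $M^\star G^0=0$, we have $F(M^\star)\lesssim n^2h^{2\alpha}$.

*Step 3. (Basic inequality.)* Let $H$ be $EE^\top$ with its diagonal set to zero. For feasible $M$,

$$\langle M,WW^\top\rangle-\|E\|_F^2=F(M)+2\langle MG,E\rangle-\langle P,H\rangle.$$

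Suppose that a random variable $\Xi$ satisfies

$$2|\langle MG,E\rangle|+|\langle P,H\rangle|\le\tfrac12F(M)+\Xi\tag{3}$$

at all feasible points. Then $F(\hat M)\le3F(M^\star)+4\Xi$. We give two choices of $\Xi$.

*Step 4. (Entry-wise bound.)* The absolute entries of $M$ and $P$ sum to $O(n)$. We may take $\Xi=Cn(\max|(EG^\top)_{ii'}|+\max|H_{ii'}|)$. By Bernstein's inequality, both maxima have expectation $\lessapprox\sqrt n/q+q^{-2}$. Thus $n^{-2}\mathbb E\Xi\lessapprox\eta+\eta^2$, where $\eta=\sqrt n/m$.

*Step 5. (Spectral bound.)* Each $N_a$ has size $O(b)$, where $b=nr^D$. The matrix $H_{N_a,N_a}$ is a sum over $j$ of independent centered matrices $S_j$, each the off-diagonal part of $E_{N_a,j}E_{N_a,j}^\top$.

The matrix $\mathbb ES_j^2$ is diagonal with entries $O(b/q^2)$. Also $\|S_j\|\le|E_{N_a,j}|^2\lesssim q^{-2}\sum_{i\in N_a}a_{ij}+b$. Chernoff's bound gives $(\mathbb E\max_j\|S_j\|^2)^{1/2}\lessapprox b/q+q^{-2}$. Lemma 3 and the nuclear norm constraints now yield

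$$\mathbb E\sup|\langle P,H\rangle|\lessapprox h^{-D}\big(\sqrt{nb}/q+q^{-2}\big).$$

For the cross term, write $i\sim i'$ when $|u_i-u_{i'}|\le9r$. The matrix $M$ is supported on such pairs. Row $i$ of $MG^0$ lies in $\mathcal V_i=\operatorname{span}\{G^0_{i'}:i'\sim i\}$, which has dimension $O(k)$. Put $\Upsilon=\sum_i|\operatorname{proj}_{\mathcal V_i}E_i|^2$, so that $\mathbb E\Upsilon\lesssim nk/q$. Since $\|MG^0\|_F\le\sqrt{2F(M)}+2\|G^1\|_F$,

$$2|\langle MG^0,E\rangle|\le2\|MG^0\|_F\sqrt\Upsilon\le\tfrac12F(M)+C\Upsilon+Cn^2h^{2\alpha}.$$

For the remainder,

$$|\langle MG^1,E\rangle|\le2\sum_i|\langle E_i,G^1_i\rangle|+\|P\|_F\Big(\sum_{i\sim i'}\langle E_i,G^1_{i'}\rangle^2\Big)^{1/2}.$$

Each inner product has mean square $O(nh^{2\alpha}/q)$. The supremum of the right side therefore has expectation $\lesssim n\sqrt{knh^{2\alpha}/q}\le n^2h^{2\alpha}+nk/q$.

Set $\theta=r^{D/2}/(mh^D)$. Then $k/m\lesssim\theta$ and $h^{-D}/m^2=\theta^2/k$. So (3) also holds for some $\Xi$ with $n^{-2}\mathbb E\Xi\lessapprox h^{2\alpha}+\theta+\theta^2$.

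*Step 6. (Conclusion.)* The left side of (2) is $O(n^2)$, so the squares $\eta^2$ and $\theta^2$ may be dropped. Apply Lemma 1 to the true Voronoi partition of $J''$ at scale $h$, and use $r\lessapprox\delta$. ∎

## D Proof of Proposition 4

Here $\delta^2\asymp1/m$. If $t>1/\ell$, then $R_\star\ge\ell^{-C}$ and there is nothing to prove. The estimator is unchanged by orthogonal transformations of either set of estimated positions, so we may take $O=O'=\mathrm{Id}$.

Condition on the mask and the latent vectors. Any feasible weights have bias $O(t^\alpha+\sqrt\ell\,\delta)$, by Taylor's theorem and the Lipschitz property of $f$. Their variance is at most $\|w\|_2^2$.

Let $s=t+|u_i+v_j|$, and let $\mathcal B$ be the product of the two chart balls of radius $t$. For every $z\in\mathcal B$, the set $\mathcal B\cap B(z,c_0t)$ of Lemma 2 contains the image of a product of two caps of radius $2ct$ on which $|u+v|\gtrsim s$. If $|u_i+v_j|\ge10t$, any such product works. Otherwise $s\asymp t$, and we place the first center at distance of order $c_0t$ or more from the antipode of the second.

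On this product, $p_{i'j'}\ge q\lambda|u_{i'}+v_{j'}|^2/2\gtrsim qs^2$. The concentric product of radius $ct$ thus has expected number of observations $\gtrsim nm\,t^{2D}s^2\ge\ell^6$. Choose the centers from a fixed $1/n$-net. By Chernoff's bound, all such products contain at least half their expected number of observations, with probability $1-O(n^{-5})$.

Position errors are $o(t)$, so Lemma 2(ii) applies to the uniform measures on these sets of observations. It gives feasible weights with $\|w\|_2^2\lesssim(nm\,t^{2D}s^2)^{-1}$. Since $D\ge2$, we have $\mathbb Es^{-2}\lesssim\ell$. The risk is therefore

$$\lesssim t^{2\alpha}+\ell\delta^2+\frac{\ell}{nm\,t^{2D}}\lessapprox R_\star.\qquad∎$$

## E Proof of Theorem 2

*Upper bound.* Proposition 4 covers $\lambda>1/2$. Otherwise, consider the matrices $(\tilde g(\tilde u_i,\tilde v_j))_{ij}$, where the positions range over a $1/n$-net of $\mathcal S$ and $\tilde g$ ranges over a sup-norm $h_\star^\alpha$-net of the possible functions $g$. By the Kolmogorov–Tikhomirov entropy bound, this family has log-cardinality $\lesssim h_\star^{-2D}+n\ell$.

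By Bernstein's inequality and a union bound, with probability $1-n^{-5}$ every member $M$ satisfies

$$2|\langle E,M-G\rangle|\le\tfrac12\|M-G\|_F^2+C(h_\star^{-2D}+n\ell)/q.$$

Some member is within $O(h_\star^\alpha+1/n)$ of $G$ in every entry. The member closest to $W$ in Frobenius norm therefore has normalized squared error $\lessapprox R_\star$. Estimate $\pi$ in the same way and divide as in Section 3.3.

*The term $1/m$.* Let $f(u,v)$ be a small constant times the first coordinate of $u$, and reveal all latent vectors except $u_1$. We have

$$p=q(1-\lambda)+\tfrac{q\lambda}2|u+v|^2,\qquad1-p=(1-q-q\lambda)+\tfrac{q\lambda}2|u-v|^2.$$

So the square roots of the outcome probabilities $1-p$ and $p(1\pm f)/2$ are $O(\sqrt\rho)$-Lipschitz in $u$. The laws of the first row under $u_1=u$ and $u_1=u'$ thus have squared Hellinger distance $O(m|u-u'|^2)$.

Pair each $u$ with its rotation by $c/\sqrt m$ in the first two coordinates. This preserves $\sigma$. Le Cam's two-point bound, averaged over $u$, gives risk $\gtrsim1/m$.

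*The second term.* Take $f=ch_\star^\alpha\sum_{s,t}\epsilon_{st}\beta_s(u)\beta_t(v)$, with independent uniform signs and $\asymp h_\star^{-D}$ disjoint smooth bumps of height one and radius $\asymp h_\star$. Reveal all latent vectors and every sign except the one governing $x_{11}$.

Given $u_1,v_1$, the expected number of observations that depend on this sign is $O(nmh_\star^{2D})$. Its two values therefore give laws at squared Hellinger distance $O(c^2)$. For small $c$, Le Cam's bound gives risk $\gtrsim h_\star^{2\alpha}$. ∎

## F Proof of Proposition 5

*Step 1. (Decoupling.)* We use a Hubbard–Stratonovich transformation, in the form used for spin systems in [17], on all tensor powers at once.

Put $b_{ij}=(a_{ij}-q)/(1-q)\in[-1,1]$. Let $\Phi_s$ be the $2n\times d^s$ matrix with rows $w_x^{\otimes s}$. Let $\Gamma_s$ be the symmetric $2n\times2n$ matrix with user–item entries $(-1)^{s-1}(\lambda b_{ij})^s/s$ and zeros elsewhere. The likelihood of $A$ is proportional to

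$$\prod_{i,j}(1+\lambda b_{ij}u_i^\top v_j)=\exp\Big(\frac12\sum_{s\ge1}\langle\Phi_s,\Gamma_s\Phi_s\rangle\Big).$$

Set $\gamma_s=\max(2\|\Gamma_s\|,\kappa\lambda_0^{s-1})$ and $\Theta_s=\gamma_s\mathrm{Id}+\Gamma_s$. These depend only on $A$. Define $Z=(Z_s)_{s\ge1}$ by

$$Z_s=\Phi_s+\Theta_s^{-1/2}N_s,$$

where the $N_s$ have independent standard Gaussian entries. Since $\sum_s\gamma_s<\infty$, the Cameron–Martin formula shows that the likelihood of $Z$ is proportional to

$$\exp\sum_s\Big(\langle\Theta_sZ_s,\Phi_s\rangle-\tfrac12\langle\Phi_s,\Theta_s\Phi_s\rangle\Big).$$

When the two likelihoods are multiplied, the terms in $\Gamma_s$ that are quadratic in $\Phi_s$ cancel. Moreover, $\|\Phi_s\|_F^2=2n$ is constant. The posterior is therefore a product, with

$$\mu_x\propto e^{H_x},\qquad H_x(w)=\sum_s\langle\zeta_{xs},w^{\otimes s}\rangle,$$

where $\zeta_{xs}$ is row $x$ of $\gamma_s\Phi_s+\Gamma_s\Phi_s+\Theta_s^{1/2}N_s$.

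*Step 2. (Size of the coefficients.)* The following bounds hold simultaneously with probability $1-e^{-T}/2$.

- By Chernoff's bound, the row and column sums of $(b_{ij}^2)$ are $O(m+T)$. For $s\ge2$, the absolute row sums of $\Gamma_s$ are then $O(\kappa\lambda_0^s)$.
- By the matrix and scalar Bernstein inequalities, $\|\Gamma_1\|$ and the row norms of $\Gamma_1\Phi_1$ are $O(\lambda(\lambda m+\sqrt{mT}+T))=O(\kappa)$.
- By Gaussian concentration, every row of every $\Theta_s^{1/2}N_s$ has squared norm $O(\gamma_sd^sT)$.

Hence $\gamma_s\lesssim\kappa\lambda_0^s$. Since $T\le\kappa$, we get $|\zeta_{xs}|\lesssim\kappa(d\lambda_0)^{s/2}=\kappa10^{-s}$.

*Step 3. (Smoothness.)* For $|\operatorname{Im}\varphi|\le1$, the matrix $O_\varphi$ and its derivatives have norm at most $e$. So $F(\varphi)=H_x(O_\varphi w)$ is analytic on this strip, with $|F''|\lesssim\kappa\sum_ss^2(e/10)^s\lesssim\kappa$.

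If $w$ maximizes $H_x$, then $F'(0)=0$ for every plane. Thus $H_x$ stays within a constant of its maximum on a cap of radius $\kappa^{-1/2}$, and $\sup\mu_x\lesssim\kappa^{D/2}$.

For any $w$, the derivative $F'$ is real on the real axis, so $\operatorname{Re}F(\varphi+\mathrm iy)\le F(\varphi)+C\kappa y^2$. The analytic continuation of $\mu_x(O_\varphi w)$ is therefore $O(\kappa^{D/2})$ for $|y|\le\kappa^{-1/2}$. Cauchy's estimate gives property 1.

*Step 4. (Localization.)* Row $x$ of $Z_1$ is $w_x$ plus Gaussian noise of coordinate variance at most $2/\kappa$. It is farther than $C\sqrt{T/\kappa}=C\delta$ from $w_x$ with probability at most $e^{-5T}$.

That probability is also the expected posterior mass at distance more than $C\delta$ from this row. By Markov's inequality, the mass exceeds $e^{-T}$ with probability at most $e^{-4T}$. A union bound and the triangle inequality give property 2. ∎

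## G Proof of Theorem 3

If $\lambda>\lambda_0$, then $\Delta\le\delta^2\lesssim1/m$ and Theorem 2 suffices. It also suffices if $L>n$. Assume that neither holds.

Apply Proposition 5 with $T=\lceil C_2L\log n\rceil$, and call its good event $\mathcal G$. We call a quantity *negligible* if it is at most $n^{O(L)}e^{-T}$. The implied constant will not depend on $C_2$, which we choose last.

*Step 1. (The prior.)* Put $h_0=\Delta^{1/(2\alpha)}/\sqrt T$ and $\tau=h_0/(2T)$. Then $h_0\sqrt\kappa\le1$. Take caps $B_1,\dots,B_K$ of radius $h_0$ with $3h_0$-separated centers $z_s$, where $K\asymp h_0^{-D}=n^{O(1)}$.

Let $\beta_s\in[0,1]$ be a rescaled smooth bump, equal to $1$ within $\tau/8$ of $z_s$ and supported within $\tau/4$. Using rotations in a plane containing $z_s$, define

$$\psi_s(w)=2^{-T}\sum_{k=0}^T(-1)^k\binom Tk\beta_s(O_{-k\tau}w).$$

The summands have disjoint supports inside $B_s$. Hence $|\psi_s|\le1$ and $\int\psi_s^2\,d\sigma\gtrsim\tau^D/T$.

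Integrating $\psi_s$ against $\mu_x$ takes a $T$-th finite difference of $\mu_x$. On $\mathcal G$, property 1 gives

$$
\Big|\int\psi_s\mu_x\,d\sigma\Big|\le C(h_0\sqrt\kappa)^D\Big(\frac{T\tau\sqrt\kappa}2\Big)^T\le e^{-T},\qquad
\mu_x(B_s)\le\omega:=C\Big(\frac{\Delta^{1/(2\alpha)}}\delta\Big)^D.\tag{4}
$$

With independent uniform signs $\epsilon_{st}$, let

$$f(u,v)=a\sum_{s,t}\epsilon_{st}\psi_s(u)\psi_t(v),\qquad a=\tau^\alpha T^{-D-11}.$$

Then $f\in\mathcal F_\alpha$, $|f|\le a\le1/2$, and $\mathbb Ex_{11}^2\gtrsim a^2T^{-2D-2}$. Put $Q=\min(n,\delta^D\Delta^{-D/\alpha})$. The definition of $\Delta$ gives

$$1\le Q\le n,\qquad m\Delta\le\sqrt Q,\qquad\omega^2\delta^D\lesssim1/Q.\tag{5}$$

*Step 2. (Reduction to cumulants.)* For a set $S$ of entries, let $c_S$ be the joint cumulant of $x_{11}$ and $(x_e)_{e\in S}$, conditional on $(A,Z)$. Apply Lemma 4 under this conditional law. The conditional improvement over the zero estimator never exceeds $a^2$, so

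$$
\mathbb E(\hat x_{11}-x_{11})^2\ge\mathbb Ex_{11}^2-a^2e^{-T}-\sum_{|S|\le L}4^{|S|}\,\mathbb E\big[\mathbf 1_{\mathcal G}\mathbf 1_{S\text{ observed}}\,c_S^2\big].\tag{6}
$$

We have $c_\emptyset=0$.

*Step 3. (One cumulant.)* List $(1,1)$ and the elements of $S$ as $(i_p,j_p)$ for $p=1,\dots,k$, where $k=|S|+1$. Suppose that these pairs involve $v$ vertices, meaning users or items. By multilinearity,

$$c_S=a^k\sum_{(s_p,t_p)_p}\operatorname{cum}\Big(\epsilon_{s_pt_p}\psi_{s_p}(u_{i_p})\psi_{t_p}(v_{j_p}):p\le k\Big).\tag{7}$$

Each cumulant is a combination of products of moments, with total absolute coefficient at most $k^k$. By Proposition 5, each moment factorizes over the signs and the vertices.

If $v>k$, some vertex occurs only once. Every product then contains a factor $\int\psi_s\mu_x\,d\sigma$. By (4), $a^{-k}|c_S|$ is negligible on $\mathcal G$.

Now let $v\le k$. Group the terms of (7) by the pattern of equalities among the $s_p$ and among the $t_p$. There are at most $k^{2k}$ patterns. For each pattern, form an *incidence graph* by joining $i_p$ to the label $s_p$ and $j_p$ to the label $t_p$. User labels and item labels count as different nodes. A nonzero term must satisfy two conditions.

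- Every sign that occurs does so at least twice, by symmetry. So there are at most $k/2$ distinct pairs $(s_p,t_p)$.
- Adding these pairs as edges makes the incidence graph connected. Otherwise the arguments of the cumulant split into two independent families.

The incidence graph therefore has at most $k/2+1$ components.

Within a moment, the factor of a vertex $x$ vanishes if $x$ carries two different labels. It is at most $\mu_x(B_s)$ in absolute value if $x$ carries only $s$. Each term of (7) is thus at most $k^k\prod\mu_x(B_s)$ in absolute value, where the product runs over the distinct edges $(x,s)$ of the incidence graph.

Keep only the edges of a spanning forest, and let $V_c$ be the nonempty set of forest neighbors of the label $c$. The sum over labelings with this pattern is at most

$$k^k\prod_c\sum_{s=1}^K\prod_{x\in V_c}\mu_x(B_s).\tag{8}$$

Counting forest edges gives

$$\nu:=\sum_c(|V_c|-1)=v-\#\{\text{components}\}\ge v-k/2-1.$$

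On $\mathcal G$, the factor of $c$ in (8) is at most $\min(1,\omega^{|V_c|-1})$. By property 2, it is at most $2e^{-T}$ unless the true positions of $V_c$ have diameter at most $C\delta$. Up to a negligible term, (8) is therefore at most $k^k\omega^\nu$ times the indicator that every $V_c$ has such a diameter.

Connect each $V_c$ by a star. This gives a forest with $\nu$ edges on the vertices. The true positions are independent and uniform, so the indicator has probability at most $(C\delta^D)^\nu$. Given the positions, $S$ is observed with probability at most $\rho^{k-1}$. By Cauchy–Schwarz over patterns and (5),

$$
a^{-2k}\,\mathbb E\big[\mathbf 1_{\mathcal G}\mathbf 1_{S\text{ observed}}\,c_S^2\big]\le(Ck)^{6k}\rho^{k-1}Q^{-(v-k/2-1)}+\text{negligible}.
$$

*Step 4. (Summation.)* At most $n^{v-2}(2k^2)^k$ sets $S$ have given values $v\le k$. Since $Q\le n$, the resulting bound is largest at $v=k$. The non-negligible contribution to (6) from sets of size $k-1$ is therefore at most

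$$a^2(Ck)^{9k}\Big(\frac{a^2m}{\sqrt Q}\Big)^{k-1}\frac{\sqrt Q}n.$$

By (5), $a^2m/\sqrt Q\le a^2/\Delta\le T^{-2D-22}$. For $2\le k\le L+1\le T$, we also have $(Ck)^{9k}\le(CT)^{18(k-1)}$. The sum over $k$ is thus $O(a^2T^{-2D-4})$.

There are $n^{O(L)}$ sets $S$, so for large $C_2$ the negligible terms contribute at most $a^2e^{-T/2}$. Now (6) gives

$$\mathbb E(\hat x_{11}-x_{11})^2\gtrsim a^2T^{-2D-2}\ge(L\log n)^{-C}\Delta.$$

The argument applies to every entry, and the risk is at least the Bayes risk under this prior. ∎

## H Helper Lemmas

**Lemma 2 (Norming sets, after [18]).** *Let $\mathcal B$ be a ball of radius $t$ centered at $0\in\mathbb R^D$, or a product of two such balls. There is a constant $c_0>0$ with the following properties.*

*(i) For each $p\in\mathcal P$ there is $z\in\mathcal B$ such that, on $\mathcal B\cap B(z,c_0t)$, the polynomial $p$ has constant sign and $|p|\ge\frac12\max_{\mathcal B}|p|$.*

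*(ii) Let $(\nu_l)$ be finitely many probability measures on $\mathcal B$. Suppose that each set $\mathcal B\cap B(z,c_0t)$ with $z\in\mathcal B$ supports one of them. Then there are coefficients with $\sum_l|c_l|\le2$ such that $p(0)=\sum_lc_l\int p\,d\nu_l$ for all $p\in\mathcal P$.*

**Proof.** Scaling and equivalence of norms give $\max_{\mathcal B}|\nabla p|\lesssim t^{-1}\max_{\mathcal B}|p|$. Taking $z$ to maximize $|p|$ proves (i). It follows that $|p(0)|\le2\max_l|\int p\,d\nu_l|$, and the Hahn–Banach theorem gives (ii). ∎

**Lemma 3 (Tropp [19]).** *Let $Y=\sum_jS_j$ be a sum of independent centered random matrices with both dimensions at most $n$. Then*

$$\mathbb E\|Y\|^2\lesssim\ell\max\big(\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\big)+\ell^2\,\mathbb E\max_j\|S_j\|^2.$$

**Lemma 4 (Schramm and Wein [11]; see [12, Proposition 1]).** *Let $x_0$ and $(x_e)$ be jointly distributed in $[-1/2,1/2]$. Given these, let $y_e\in\{\pm1\}$ be independent with means $x_e$. Every polynomial $p$ of degree at most $L$ satisfies*

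$$\mathbb E(p(y)-x_0)^2\ge\mathbb Ex_0^2-\sum_{|S|\le L}4^{|S|}\operatorname{cum}\big(x_0,(x_e)_{e\in S}\big)^2.$$

This is their bound for binary observations, applied to $(1+y_e)/2$, whose conditional means lie in $[1/4,3/4]$.
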